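# The Cost of Composing Relational Features: Exponent Two-Thirds for Almost All Features over One Relation

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasan, Baskar, Dash and Shah showed that relational features can be derived from simple features by two operators, one conjoining two features and the other equating two variables. Each step of a derivation is a neuron in their Compositional Relational Machine, or CRM. We ask how many neurons a feature needs.

We consider features with $v$ variables over one relation of fixed arity $r\ge2$. Variables are renamed apart when features are conjoined, and the CRM must agree with the feature on every instance. "Almost all" refers to features with no variable repeated inside a literal. Such features typically have $\Theta(v^r)$ literals, and the known derivations take a step for each. We show:

1. For almost all features, $\Omega((v^r/\log v)^{2/3})$ neurons are necessary, whatever the weights, activations and read-out, and $O(v^{2r/3})$ are sufficient.
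2. If $r$ is a multiple of 3, then $O(v^{2r/3})$ neurons are sufficient for every feature.
3. If clauses are limited to $2^\kappa$ variables, where $(2r+2)\log v\le\kappa\le v^{r/3}$, then almost all features need $\Theta(v^r/\kappa)$ neurons.

The polynomial saving comes from logically redundant literals: without them, almost all features need $\Omega(v^r/\log v)$ steps. The lower bound in (1) rests on a compression lemma. A derivation of $s$ steps can involve exponentially many variables, but the part of its result on any $s$ of them is describable in $O(s^{3/2}\log s)$ bits.

## 1 Introduction

Since Shannon (1949), there has been a standard way to estimate the cost of assembling an object from reusable parts. A step only has to name a few earlier parts, which takes logarithmically many bits. So most objects with $m$ bits of information need about $m/\log m$ steps. Constructions in the style of Lupanov (1956) usually show that this estimate is right.

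Srinivasan et al. (2022) introduced an assembly process of this kind into Inductive Logic Programming (ILP). The objects are relational features in a mode language. The parts are the *simple* features, and the steps are two operators: $\rho_1$ equates two variables, and $\rho_2$ conjoins two features. Their Derivation Lemma says that these operators reach every feature, up to logical equivalence. Their Linear Derivation Lemma says that it is enough to conjoin simple features one at a time and then add the equalities. A CRM is a neural network laid over a derivation, so the length of the derivation is the size of the network.

Neither lemma says how long a derivation has to be. Shannon's estimate suggests that only a logarithmic factor can be saved over one step per literal. That estimate turns out to be wrong here, because the derived clause only has to be *equivalent* to the target. A short derivation can create exponentially many variables. A single equality can then select one of them, and so convey many bits, provided that everything left unselected is redundant.

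We determine how far this can be taken, for the mode language with one relation of arity $r\ge2$ and for CRMs that are exact on all instances. Let $m=\Theta(v^r)$ be the number of possible literals of the relation on $v$ variables. Our contributions are these:

**(a) Construction.** Almost all features have derivations of length $O(m^{2/3})$, with variables renamed apart at each conjunction. When $3\mid r$, all features do.

**(b) Lower bound.** Almost all features need CRMs with $\Omega((m/\log m)^{2/3})$ vertices. So the exponent in (a) is optimal. Direct counting gives only $\Omega(m^{1/2})$.

**(c) Trade-off.** For almost all features, we find the optimal size up to a constant factor when clauses have at most $2^\kappa$ variables and $(2r+2)\log v\le\kappa\le v^{r/3}$. We also show that restricting a CRM to linear derivations increases its size by a factor $\Omega(m^{1/3})$ for almost all features.

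Section 2 gives the definitions and states the theorems. Section 3 contains the construction, and Section 4 the lower bounds. Section 5 discusses earlier work and Section 6 concludes. Two proofs are placed in appendices.

## 2 Relational Features and the Cost of their Composition

Throughout, $r\ge2$ is fixed, implied constants depend only on $r$, and logarithms are to base 2.

### 2.1 Preliminaries

We use the mode-declarations

$$modeh(p(+inst)),\qquad modeb(has(+inst,-obj)),\qquad modeb(rel(+obj,\dots,+obj)),$$

where $rel$ has $r$ arguments. These satisfy the constraints MC1–MC3 of Srinivasan et al. A feature-clause has head $p(X)$. Its body introduces variables by literals $has(X,Y)$, and constrains them by $rel$-literals and equalities. It is convenient to treat such clauses as combinatorial objects.

**Definition 1 (Structure).** A *structure* $H$ is a finite set $V(H)$ of *elements* together with a set $R(H)\subseteq V(H)^r$ of *atoms*. A *homomorphism* is a map between the elements of two structures that takes atoms to atoms. We write $H\to G$ if there is one from $H$ to $G$. We call $H$ and $G$ *equivalent* if $H\to G$ and $G\to H$. A structure is a *core* if every homomorphism from it to itself is bijective, and hence an automorphism.

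The substructure *induced* on a set of elements has all the atoms whose entries lie in that set. Connected components are defined by joining elements that occur in a common atom.

A feature-clause gives a structure $H$. Its elements are the variables of type $obj$ that remain after the equalities are eliminated, and its atoms are the $rel$-literals. A data instance also gives a structure $A$, consisting of its objects and the $rel$-facts about them. We allow every finite structure as an instance.

The feature-function is then $f_H(A)=1$ if $H\to A$, and $f_H(A)=0$ otherwise. Two clauses define the same feature exactly when their structures are equivalent (Chandra and Merlin 1977). Cores correspond to the reduced clauses of Plotkin (1970).

A clause is *simple* if its dependency-graph, which links the producer of a variable to its consumers, has exactly one sink. Every $rel$-literal is a sink, and so is every $has$-literal whose variable is not used later. The structure of a simple clause is therefore empty, a single element, or a single atom with its entries. We call these finitely many structures *simple* as well.

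### 2.2 Derivations and CRMs

On structures, $\rho_2$ is disjoint union and $\rho_1$ is the identification of two elements.

**Definition 2 (Derivation).** A *derivation of length $s$* is a sequence $H_1,\dots,H_s$ in which each $H_i$ is one of the following:

- a simple structure;
- a disjoint union $H_j\sqcup H_k$ with $j,k<i$, possibly with $j=k$;
- the result of identifying two elements of some $H_j$ with $j<i$.

**Example 1.** For $r=2$, read $has$ as $has\_car$ and $rel$ as $smaller$. The clause

$$p(X)\leftarrow has\_car(X,Y),\ has\_car(X,Z),\ smaller(Y,Z)$$

is simple. Conjoin two copies, and equate the larger car of one with the smaller car of the other. This gives a chain of two comparisons. Repeating the process gives a chain of $2^t$ comparisons by a derivation of length $2t+1$.

**Remark 1.** The body variables of a feature-clause are quantified within that clause, so we rename them apart whenever $\rho_2$ is applied. Srinivasan et al. state this renaming explicitly only for input clauses. Our upper bounds need it for derived clauses too. If it is forbidden, each $rel$-literal needs an input vertex of its own, and one step per literal is unavoidable.

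A CRM is a directed acyclic graph with a feature-clause at each vertex. We consider CRMs whose input vertices carry simple clauses. Every other vertex gets its clause from one predecessor by $\rho_1$, or from two by $\rho_2$.

On an instance, an input vertex takes the value of its feature-function. Any other vertex applies an activation function to a weighted sum of the values of its predecessors, and multiplies the result by its own feature-function. The prediction is a function of the values at the output vertices. We place no restriction on this read-out function, on the weights, or on the activations.

**Definition 3 (Size of a Feature).** A CRM *computes* $G$ if its prediction equals $f_G(A)$ for every instance $A$. We write $\mathrm{size}(G)$ for the least number of vertices in such a CRM. We write $\mathrm{size}_\kappa(G)$ for the least number when the structure at each vertex has at most $2^\kappa$ elements.

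**Lemma 1 (Translation Lemma).**

(a) *If a derivation of length $s$ ends in a structure equivalent to $G$, then a CRM with at most $2s$ vertices, all carrying structures from that derivation, computes $G$.*

(b) *Let $G$ be a non-empty connected core. If a CRM computes $G$, then the structure at one of its vertices contains an induced copy of $G$.*

*Proof.* (a) Give each $H_i$ two vertices with the same predecessors, so that a union $H_j\sqcup H_j$ can have two distinct predecessors. Make one vertex for $H_s$ the output, and keep only it and its ancestors. Use weights 1 and ReLU activations.

If $H_s\not\to A$, the output is 0. If $H_s\to A$, then the feature at every ancestor is true, so the output is positive. The read-out tests whether the output is positive.

(b) Consider the connected components of all the structures in the CRM. Let $D$ be the disjoint union of those that map to $G$. Then $D\to G$, and a structure in the CRM maps to $D$ if and only if it maps to $G$. The CRM therefore makes the same prediction on $D$ and $G$, which gives $G\to D$.

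Since $G$ is connected, $G\to Q\to G$ for one of the components $Q$. The composite is an automorphism of $G$. Hence the first map is injective and takes non-atoms to non-atoms. ∎

The vertices of a CRM, in topological order, form a derivation. So part (b) turns lower bounds for derivations into lower bounds for CRMs.

### 2.3 The Bounds

A single literal $rel(Y,\dots,Y)$ makes the rest of a clause redundant. To speak of typical features, we therefore exclude repeated entries. Let $\mathcal G_v$ be the set of structures on $\{1,\dots,v\}$ whose atoms have $r$ distinct entries. It has $2^m$ members, where

$$m=v(v-1)\cdots(v-r+1).$$

*Almost all* means a proportion of $\mathcal G_v$ that tends to 1 as $v\to\infty$.

**Lemma 2 (Typical Features).** *Let $q=\lceil r/2\rceil$. Almost all $G\in\mathcal G_v$ are connected cores in which every $q$-tuple of distinct elements forms the last $q$ entries of at least $v^{r-q}/3$ atoms. In particular, they have at least $m/3$ atoms.*

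*Proof.* This is in Appendix A. ∎

**Theorem 1 (Size).** *Fix $r\ge2$. There are constants $c,C>0$ for which the following hold.*

(a) *For almost all $G\in\mathcal G_v$,*
$$c\left(\frac{v^r}{\log v}\right)^{2/3}\ \le\ \mathrm{size}(G)\ \le\ C\,v^{2r/3}.$$

(b) *Let $q$ be the integer nearest to $2r/3$, and let $e_r=\max(q,\ r-q/2)$. Every structure $G$ with $v\ge2$ elements, repeated entries allowed, has $\mathrm{size}(G)\le C\,v^{e_r}$. Here $e_r=2r/3$ if $3\mid r$, and $e_r\le(2r+1)/3$ in all cases.*

For a ternary relation, for instance, a reduced clause can have $\Theta(v^3)$ literals. Every such clause is computed with $O(v^2)$ vertices, and almost all need $\Omega(v^2/(\log v)^{2/3})$.

**Theorem 2 (Trade-off).** *Fix $r\ge2$, and let $\kappa=\kappa(v)$ be an integer with $(2r+2)\log v\le\kappa\le v^{r/3}$. For almost all $G\in\mathcal G_v$,*
$$\mathrm{size}_\kappa(G)=\Theta(v^r/\kappa).$$

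## 3 Short Derivations from Redundant Literals

Fix $q$ with $1\le q<r$. We call an $(r-q)$-tuple a *row* and a $q$-tuple a *column*. A row is *joined* to a column if their concatenation is an atom. In this way a structure becomes a Boolean matrix.

Following Lupanov, we split the columns into blocks of width $k$ and prepare all $2^k$ patterns that a row can have on a block. In his method each pattern is built separately, which limits $k$ to about $\log v$. Here a single structure containing all the patterns can be derived in $O(k^2)$ steps.

**Lemma 3 (Selector Lemma).** *For $k\ge1$ and $n\ge2$ there is a structure $U$ with these properties.*

1. *Its elements are partitioned into designated rows and columns, each with distinct entries. Every atom is a designated row followed by a designated column.*
2. *There are $k$ distinguished columns, called* slots. *The remaining rows and columns are partitioned into at least $n$* pages.
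3. *A row is joined only to slots and to columns of its own page.*
4. *For every $S\subseteq\{1,\dots,k\}$, every page has a row that is joined to slot $i$ exactly when $i\in S$.*

*Moreover, $U$ has a derivation of length $O(k^2+k\log n)$ whose structures have $O(nk2^k)$ elements.*

*Proof.* Let $U_0$ be one row joined to $k$ disjoint columns, which are its slots. It is derived from $k$ atoms in $O(k)$ steps.

For $i=1,\dots,k$, form $U_i$ from two disjoint copies of $U_{i-1}$. For every $j\ne i$, identify the two copies of slot $j$, entry by entry. Slot $i$ of the first copy becomes slot $i$ of $U_i$. Slot $i$ of the second copy becomes an ordinary column.

By induction, for each $S\subseteq\{1,\dots,i\}$ the structure $U_i$ has a row whose set of slots is $S\cup\{i+1,\dots,k\}$. The first copy supplies the sets $S$ that contain $i$, and the second supplies the others.

Treat everything in $U_k$ other than the slots as one page. Double the structure $\lceil\log n\rceil$ more times, now identifying the two copies of every slot. This gives at least $n$ pages, and properties 1–4 hold. Each of the $k+\lceil\log n\rceil$ doublings takes $O(k)$ steps and at most doubles the number of elements. ∎

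**Example 2.** For $k=2$, the two rows of $U_1$ have slot sets $\{1,2\}$ and $\{2\}$. The four rows of $U_2$ have slot sets $\{1,2\}$, $\{2\}$, $\{1\}$ and $\emptyset$.

Neither operator can delete the patterns that we do not want, so we have to make them redundant. This is possible if the blocks are chosen to suit the target.

**Definition 4 (Block).** A *block* of $G$ is a non-empty set of columns that are all joined to one row. That row is a *cover* of the block.

**Lemma 4 (Folding Lemma).** *Let $G$ have $v\ge2$ elements. Suppose we are given $b$ blocks of $G$, each with at most $k$ columns. Let $u$ be the number of atoms whose column is in none of them. Then some structure equivalent to $G$ has a derivation of length*
$$O\big(v+u+k^2+k\log v+b\,(k+v^{r-q})\big),$$
*in which every structure has $O\big(v+u+(b+1)\,k\,2^k\,v^{r-q}\big)$ elements.*

*Proof.* Derive $U$ once, with $n=v^{r-q}$, and assign a different page to each row of $G$. Derive also the structure with elements $V(G)$ and no atoms. Add each of the $u$ exceptional atoms to it by one union and $r$ identifications.

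Now take a block $\{\bar a_1,\dots,\bar a_\ell\}$ with cover $\bar z$. For a row $\bar x$ of $G$, let $S(\bar x)$ be the set of $i\le\ell$ such that $\bar x$ is joined to $\bar a_i$. Adjoin a fresh copy of $U$, and make the following identifications entry by entry.

- For $i\le\ell$, identify slot $i$ with $\bar a_i$.
- For each $\bar x$ with $S(\bar x)\ne\emptyset$, *select* a row with slot set $S(\bar x)$ on the page of $\bar x$, and identify it with $\bar x$.

This takes $O(k+v^{r-q})$ steps. It creates every atom of $G$ whose column is in the block. Let $H$ be the result of doing this for all the blocks. Then $G\to H$, and the stated bounds hold.

It remains to show that $H\to G$. Map $V(G)$ identically, and map each exceptional atom to the atom it was added for. On the copy of $U$ belonging to a block, define the map as follows.

| Part of $U$ | Image in $G$ |
|---|---|
| slot $i\le\ell$ | $\bar a_i$ |
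| the row selected for $\bar x$ | $\bar x$ |
| any other row | $\bar z$ |
| a column on the page of $\bar x$, where $S(\bar x)\neq\emptyset$ | $\bar a_i$ with $i=\min S(\bar x)$ |
| any other column, including unused slots | $\bar a_1$ |

By property 1, this defines a map on elements. It respects every identification made, so it defines a map on $H$.

Every column of $U$ is sent into the block. So an atom whose row is unselected goes to an atom of $G$, because $\bar z$ is a cover. By properties 3 and 4, every column joined to the row selected for $\bar x$ is sent to some $\bar a_i$ with $i\in S(\bar x)$. These atoms therefore also go to atoms of $G$. ∎

*Proof of Theorem 1(b).* Use the stated $q$, and let $k=\lceil v^{q/2}\rceil$. While some row is joined to $k$ columns that are not yet in a block, make those $k$ columns a block. At the end, $b\le v^q/k$ and $u\le kv^{r-q}$. Lemma 4 gives a derivation of length $O(v^q+v^{r-q/2})$, and Lemma 1(a) gives the CRM. The statements about $e_r$ follow from $|q-2r/3|\le1/3$, with $q=2r/3$ when $3\mid r$. ∎

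*Proof of the upper bounds in Theorem 1(a) and Theorem 2.* Let $G$ be as in Lemma 2, with $q=\lceil r/2\rceil$. Note that $r/2\le q\le2r/3$. Let $k$ be an integer with $1\le k\le v^{r/3}$.

Let $Y$ be the set of columns with distinct entries that are not yet in a block. By averaging, some row is joined to at least $|Y|/3$ of them. Make $\min(k,\lceil|Y|/3\rceil)$ of these a block, and repeat until $Y$ is empty.

At most $v^q/k$ blocks have $k$ columns. Every other block removes at least a third of $Y$, so there are $O(\log v)$ of those. Also $u=0$. Lemma 4 gives a derivation of length

$$O\big(k^2+k\log v+v^q+v^r/k+v^{r-q}\log v\big)=O(v^r/k),$$

whose structures have $O(v^r2^k)$ elements.

For Theorem 1(a), take $k=\lfloor v^{r/3}\rfloor$. For Theorem 2, take $k=\lfloor\kappa/2\rfloor$, so that for large $v$ each structure has at most $v^{r+1}2^{\kappa/2}\le2^\kappa$ elements. In both cases apply Lemma 1(a). ∎

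## 4 Limits on the Shortening of Derivations

### 4.1 Clauses of Bounded Size

When clauses are bounded, Shannon's argument applies directly.

*Proof of the lower bound in Theorem 2.* Let $G\in\mathcal G_v$ be a connected core with $\mathrm{size}_\kappa(G)\le s=\lfloor c\,v^r/\kappa\rfloor$, where $c\le1$. By Lemma 1(b), we can describe $G$ by a derivation of length at most $s$, followed by a list of $v$ elements of its last structure.

Each step names its kind, at most two earlier steps, and at most two elements. This takes $O(\log s+\kappa)=O(\kappa)$ bits. The list takes $v\kappa=o(v^r)$ bits. For small enough $c$ and large $v$, the total is below $m/2$. Only $O(2^{m/2})$ of the $2^m$ members of $\mathcal G_v$ have such a description, and almost all members are connected cores. ∎

**Corollary 1.** *For almost all $G\in\mathcal G_v$:*

(a) *every derivation that ends in a structure isomorphic to $G$ has length $\Omega(v^r/\log v)$;*

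(b) *every CRM that computes $G$, and in which each use of $\rho_2$ has a simple argument, has at least $m/3$ vertices.*

*Proof.* (a) We may assume that the length $s$ is at most $v^r$, and that the last structure depends on every step. A step reduces the number of elements by at most one, so each structure has at most $v+s$ elements. Apply Lemma 1(a) and Theorem 2 with $\kappa=\lceil(2r+2)\log v\rceil$.

(b) By induction, the $i$th structure in topological order has at most $i$ atoms. Apply Lemmas 1(b) and 2. ∎

Part (a) shows that redundancy is necessary for a polynomial saving. Part (b) covers linear derivations, and hence all networks built by the RandomCRM procedure of Srinivasan et al. from simple inputs. For almost all features, any such network that computes the feature is larger than the optimum by a factor $\Omega(m^{1/3})$.

### 4.2 Clauses of Unbounded Size

Without a bound on clauses, naming an element can take $\Theta(s)$ bits. A derivation then has a description of $O(s^2)$ bits, which yields only $s=\Omega(v^{r/2})$. The next lemma shows that far fewer bits determine any small part of the derived structure.

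**Lemma 5 (Compression Lemma).** *Let $s,v\ge1$. Consider the structures on $\{1,\dots,v\}$ that have an induced copy in some structure with a derivation of length at most $s$. Their number is at most*
$$2^{O\left((s+v)\sqrt s\,\log(s+v)\right)}.$$

*Proof.* This is in Appendix B. ∎

The idea is to trace each atom back through the derivation, along the sequence of copies from which it came. Where many relevant elements follow the same sequence, they share the cost of describing it. Where few do, we omit the sequence and list where those few elements end up. The two costs balance when "many" means about $\sqrt s$.

*Proof of the lower bound in Theorem 1(a).* Let $s=\lfloor c\,(v^r/\log v)^{2/3}\rfloor$, which exceeds $v$ for large $v$. By Lemma 1(b), every connected core $G\in\mathcal G_v$ with $\mathrm{size}(G)\le s$ is counted in Lemma 5. There are therefore at most $2^{O(s^{3/2}\log s)}$ of them. For small enough $c$, this is at most $2^{m/2}$. Lemma 2 completes the proof. ∎

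**Remark 2.** The only property of the simple structures used in Appendix B is that there are finitely many. So the lower bound still holds if any fixed finite set of features is added to the permitted inputs.

## 5 Related Work

We discuss three lines of work: the composition of relational features, the cost of assembly from reusable parts, and homomorphism arguments.

Simple clauses go back to McCreath and Sharma (1998), who used them with determinate predicates. The mode-based definition, the operators $\rho_1$ and $\rho_2$, their completeness, and CRMs are all due to Srinivasan et al. (2022). Their proof of completeness reconstructs the target clause itself, once equalities are eliminated. In our language it takes $\Theta(v^r)$ steps on almost all features.

The closest model of assembly that we know is that of Zaitsev (2008). He builds graphs from a single edge by circuits of vertex-gluing operations, and determines the order of the cost for complete and complete bipartite graphs. There the output is the target graph itself, as in Corollary 1(a). For words assembled by concatenation, the worst-case cost has the classical order $n/\log n$; see Kochergin and Kochergin (2016) for precise asymptotics. Straight-line graph grammars (Maneth and Peternek 2017) also reuse parts, but a part is attached only through its declared external nodes. The operator $\rho_1$ can address any variable of a part, and this is why Lemma 5 is needed. We know of no earlier determination of the exponent for assembly up to homomorphic equivalence.

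The use of column blocks with a table of all patterns is Lupanov's (1956), and the counting in Section 4.1 is Shannon's (1949). What Section 3 adds is a table of exponential size with a short derivation, and a choice of blocks that makes its unused entries redundant. Appendix B uses two standard devices, dyadic intervals and a square-root threshold.

The correspondence between conjunctive queries and homomorphisms is due to Chandra and Merlin (1977). It is well known that random graphs are cores (Hell and Nešetřil 2004), and Appendix A proves the version that we need. The disjoint-union argument in Lemma 1(b) is of a kind familiar from work on determining a property by finitely many homomorphism tests (ten Cate et al. 2024).

## 6 Conclusion

For features over one relation, the derivations of Srinivasan et al. can be shortened polynomially. Almost every feature with $m$ possible literals has a CRM with $O(m^{2/3})$ vertices, and no choice of compositions, weights, activations or read-out improves the exponent. The price is exponentially long clauses. Theorem 2 shows that this price is unavoidable: with clauses of polynomial size, one step per literal is within a logarithmic factor of optimal for almost all features.

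Two gaps remain. The bounds in Theorem 1(a) differ by a factor $(\log v)^{2/3}$. Also, when $r$ is not a multiple of 3, we have determined the exponent for almost all features but not for the worst one. For a binary relation, the worst-case exponent lies between $4/3$ and $3/2$. Our lower bounds concern agreement on all instances, and do not address fidelity on a fixed sample.

## Appendix A. Proof of Lemma 2

Choose each of the $m$ possible atoms independently with probability $1/2$.

A $q$-tuple of distinct elements has $(1-o(1))v^{r-q}$ possible completions to an atom. By the Chernoff bound, the probability that fewer than $v^{r-q}/3$ are present is $e^{-\Omega(v)}$. A union bound covers all the $q$-tuples. Summing over them gives at least $m/3$ atoms.

Suppose $r\ge3$. Two given elements lie in no common atom with probability at most $2^{-(v-2)}$. So, with probability tending to 1, every pair lies in a common atom. Then $G$ is connected. Since atoms have distinct entries, every homomorphism $G\to G$ is then injective.

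Suppose $r=2$, and let $\ell=\lceil3\log v\rceil$. Two properties hold with probability tending to 1.

- Any two elements have a common out-neighbour, so $G$ is connected. This fails with probability at most $v^2(3/4)^{v-2}$.
- Every set of $\ell$ elements contains an atom. This fails with probability at most $v^\ell2^{-\ell(\ell-1)}$.

Assume both. If $G$ is not a core, some power of a non-bijective homomorphism $G\to G$ is an idempotent homomorphism $g$ other than the identity. Let $F$ be its image, which it fixes pointwise, and let $j=v-|F|\ge1$. No fibre of $g$ contains an atom, so every fibre has fewer than $\ell$ elements. Hence $|F|\ge v/\ell$, and at least $j/\ell$ elements $y\in F$ have a preimage $x_y\notin F$.

Now fix an idempotent map $g$ with these two numerical properties. If it is a homomorphism, then for each such $y$ and each $a\in F\setminus\{y\}$,

$$(x_y,a)\in R(G)\ \Longrightarrow\ (y,a)\in R(G).$$

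These events involve disjoint pairs of possible atoms. So they are independent, and each has probability $3/4$. At most $v^{2j}$ maps move exactly $j$ elements. The probability that any such $g$ is a homomorphism is therefore at most

$$\sum_{j\ge1}\left(v^2\,(3/4)^{(v/\ell-1)/\ell}\right)^j=o(1).\qquad∎$$

## Appendix B. Proof of the Compression Lemma

Let $G$ be one of the structures being counted, and fix a derivation whose last structure contains an induced copy of it. We construct a short description of $G$ in five stages.

### B.1 Reduction to a chain

Let $S_0$ be the disjoint union of the simple structures, one of each isomorphism type. We form $S_t$ from two disjoint copies of $S_{t-1}$, numbered 0 and 1, by identifying at most one pair of distinct elements in copy 1.

We can do this so that every simple structure, and each of $H_1,\dots,H_t$, is isomorphic to a union of components of $S_t$. By induction, copy 0 supplies all of these except possibly $H_t$. If $H_t=H_j\sqcup H_k$, take $H_j$ from copy 0 and $H_k$ from copy 1. If $H_t$ comes from $H_j$ by an identification, make that identification in copy 1.

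By adding steps with no identification, and at most doubling $s$, we may assume that the chain has exactly $s$ steps and that $s$ is a power of two. Then $G$ is the substructure of $S_s$ induced on some set $W$ of $v$ elements.

We call $t$ the *level* of $S_t$. For $\beta\in\{0,1\}$, let $\phi_t^\beta:S_{t-1}\to S_t$ be the homomorphism onto copy $\beta$. If step $t$ identifies a pair, let $z_t$ be the resulting element. We use two facts.

**(F1)** Every atom of $S_t$ is $\phi_t^\beta(\alpha)$ for some $\beta$ and some atom $\alpha$ of $S_{t-1}$.

**(F2)** Every element $x\ne z_t$ of $S_t$ is $\phi_t^\beta(y)$ for exactly one pair $(y,\beta)$. We call $y$ the *source* of $x$, and $\beta$ its *bit*. For $x=z_t$ there are exactly two such pairs.

### B.2 Threads and histories

Start from an element at some level, and follow sources downwards until reaching some $z_t$ or level 0. The resulting sequence *occupies* an interval of levels, possibly a single level. We call it a *thread* if it starts in one of two ways:

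- at level $s$, from an element of $W$;
- at level $t-1$, from one of the two preimages of $z_t$.

There are at most $n=v+2s$ threads. Different threads may share elements.

Let $\alpha$ be an atom of $S_s$ with all its entries in $W$. Using (F1), fix atoms $\alpha_s=\alpha,\alpha_{s-1},\dots,\alpha_0$ and bits $\beta_t$ with $\alpha_t=\phi_t^{\beta_t}(\alpha_{t-1})$. This is the *history* of $\alpha$.

In each argument position, the entries of $\alpha_s,\dots,\alpha_0$ form a concatenation of whole threads. The first starts in $W$. Whenever one ends at $z_t$, the next starts at a preimage of $z_t$. We call these the threads of the history. By (F2), if one of them occupies both $t$ and $t-1$, then its bit at level $t$ is $\beta_t$.

### B.3 Records

A *record* is the restriction of a homomorphism $S_c\to S_d$, with $c<d$, to a non-empty set of elements. We require that these elements and their images lie on threads. The *size* of a record is the size of its domain. Empty restrictions arising below are discarded.

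We will find a set of records of total size $O(n\sqrt s)$ with the following property.

**(∗)** In every history, $\alpha_s$ is obtained from $\alpha_0$ by applying a sequence of these records.

This is enough to prove the lemma. Number the elements of $S_0$ once and for all. Number $W$ by $1,\dots,v$, as in $G$; these are the only thread elements at level $s$. At each other level, number the at most $n$ thread elements arbitrarily. Write down each record as its two levels and its table of values. This takes $O(n\sqrt s\log n)$ bits in all.

To decode, start with the atoms of $S_0$ and apply records in all possible ways. Records are restrictions of homomorphisms, so every tuple obtained at level $s$ is an atom of $S_s$ with entries in $W$. By (∗), every such atom is obtained. Thus the description determines $G$.

### B.4 Cutting a history into intervals

A *dyadic interval* of length $\lambda$ is a set of levels $[j\lambda,(j+1)\lambda]\subseteq[0,s]$, where $j$ is an integer and $\lambda$ is a power of two. Every dyadic interval other than $[0,s]$ is one half of its *parent*.

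For $I=[0,s]$, let $T_I$ be the set of all threads. For any other dyadic interval $I$, let $T_I$ be the set of threads whose first or last level lies in the parent of $I$. A thread has at most two end levels. Each lies in at most two intervals of length $2\lambda$, and each of those has two halves. Hence, for every $\lambda$,

$$\sum_{I\text{ of length }\lambda}|T_I|\le8n.\tag{1}$$

Fix a dyadic interval $I=[a,b]$. For $t\in I$, let $E_t$ be the set of elements of $S_t$ on threads of $T_I$. Thus $|E_t|\le|T_I|$.

A *route* through $I$ is a string of bits $\sigma=(\sigma_{a+1},\dots,\sigma_b)$. For $a\le c\le d\le b$, composing the maps $\phi_t^{\sigma_t}$ gives a homomorphism $\phi_\sigma^{c,d}:S_c\to S_d$. Define

$$P_\sigma=\{x\in V(S_a):\ \phi_\sigma^{a,t}(x)\in E_t\text{ for every }t\in I\}.$$

If a thread of $T_I$ occupies all of $I$, its bits form a route, which we call *active*. There are at most $|T_I|$ active routes.

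**Claim 1.** *For every history, $[0,s]$ can be cut into consecutive dyadic intervals $I=[a,b]$, each of which satisfies one of the following:*

(i) *the bits of the history on $I$ form an active route $\sigma$, and all entries of $\alpha_a$ lie in $P_\sigma$;*

(ii) *$b=a+1$, and every entry of $\alpha_b$ is $z_b$.*

*Proof.* Start with $[0,s]$. Repeatedly halve any interval of length greater than 1 that is not wholly occupied by a single thread of the history. Let $I=[a,b]$ be one of the final intervals.

If $I$ has a parent, no thread of the history occupies all of that parent. So every thread of the history that meets $I$ has an end level in the parent, and belongs to $T_I$. If $I=[0,s]$, all threads belong to $T_I$. In both cases, the entries of $\alpha_t$ lie in $E_t$ for every $t\in I$.

If some thread of the history occupies all of $I$, its bits there are those of the history, and (i) holds. Otherwise $I$ has length 1, and every thread of the history that is present at level $b$ ends there. This gives (ii). ∎

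For each $z_t$ that lies on a thread, and each $\beta$, record the restriction of $\phi_t^\beta$ to the preimages of $z_t$. These records have total size at most $2s$, and they handle all intervals of kind (ii).

### B.5 Recording an interval

**Claim 2.** *Let $I=[a,b]$ be a dyadic interval of length $\lambda$. There are records of total size at most $9|T_I|\sqrt\lambda$ such that, for every active route $\sigma$ with $P_\sigma\neq\emptyset$, the map $\phi_\sigma^{a,b}$ agrees on $P_\sigma$ with a composition of these records.*

*Proof.* Let $K$ be the power of two with $\sqrt\lambda\le K<2\sqrt\lambda$. It divides $\lambda$. Cut $I$ into $\lambda/K\le\sqrt\lambda$ *epochs* of the form $[c,c+K]$.

*Records shared between routes.* Fix an epoch. Say that an element of $S_{c+K}$ *crosses* it if following sources from that element reaches level $c$ without meeting any of $z_{c+1},\dots,z_{c+K}$. A crossing element determines a string $\tau$ of $K$ bits.

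Let $w_\tau$ be the number of elements of $E_{c+K}$ that cross with string $\tau$. Then $\sum_\tau w_\tau\le|T_I|$. Call $\tau$ *busy* if $w_\tau\ge K$. For each busy $\tau$, record the restriction of $\phi_\tau^{c,c+K}$ to those $y\in E_c$ whose image lies in $E_{c+K}$.

There are two kinds of $y$ in the domain of this record.

- None of the images of $y$ at levels $c+1,\dots,c+K$ is a $z_t$. Then its final image crosses with string $\tau$ and determines $y$. There are at most $w_\tau$ such $y$.
- There is a first level $t>c$ at which the image of $y$ is $z_t$. By (F2), there are at most two possibilities for the image at level $t-1$, and that image determines $y$. There are at most $2K$ such $y$.

The record therefore has size at most $w_\tau+2K\le3w_\tau$. Summing over busy strings and epochs gives a total size of at most $3|T_I|\sqrt\lambda$.

*One further record for each route.* Let $\sigma$ be active, and put $Q_t=\phi_\sigma^{a,t}(P_\sigma)\subseteq E_t$. Each step identifies at most one pair, so

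$$|Q_{t-1}|-1\le|Q_t|\le|Q_{t-1}|.\tag{2}$$

Suppose $|Q_{c+K}|\ge2K$ for some epoch $[c,c+K]$. Every element of $Q_{c+K}$ is the image along $\sigma$ of an element of $Q_c$. At most $K$ of them have the form $\phi_\sigma^{t,c+K}(z_t)$ with $c<t\le c+K$. All the others cross the epoch with the bits of $\sigma$. Hence the string of $\sigma$ on this epoch is busy, and the domain of its record contains $Q_c$.

Let $d$ be the largest epoch boundary in $I$ for which $d=a$ or $|Q_d|\ge2K$. By (2), the preceding paragraph applies to every epoch between $a$ and $d$. So the shared records compose to give $\phi_\sigma^{a,d}$ on $P_\sigma$.

If $d=b$, nothing more is needed. Otherwise $|Q_{d+K}|<2K$, and (2) gives $|Q_d|<3K$. In that case, add the restriction of $\phi_\sigma^{d,b}$ to $Q_d$ as a single record. Over all active routes, these further records have total size at most $3K|T_I|\le6|T_I|\sqrt\lambda$. ∎

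Take the records of Claim 2 for every dyadic interval, together with those of Section B.4. Property (∗) follows from Claim 1. By (1), their total size is at most

$$2s+72\,n\sum_{\lambda=1,2,4,\dots,s}\sqrt\lambda=O(n\sqrt s).$$

By Section B.3, this proves Lemma 5. ∎

## References

Chandra, A. K., and Merlin, P. M. (1977). Optimal implementation of conjunctive queries in relational data bases. *Proceedings of the 9th ACM Symposium on Theory of Computing*, 77–90.

Hell, P., and Nešetřil, J. (2004). *Graphs and Homomorphisms*. Oxford University Press.

Kochergin, V. V., and Kochergin, D. V. (2016). Revision of asymptotic behavior of the complexity of word assembly by concatenation circuits. *Vestnik Moskovskogo Universiteta, Seriya 1*, no. 2, 12–18.

Lupanov, O. B. (1956). On rectifier and contact-rectifier circuits. *Doklady Akademii Nauk SSSR*, 111, 1171–1174.

Maneth, S., and Peternek, F. (2017). Grammar-based graph compression. arXiv:1704.05254.

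McCreath, E., and Sharma, A. (1998). LIME: A system for learning relations. *Proceedings of the 9th International Conference on Algorithmic Learning Theory*.

Plotkin, G. D. (1970). A note on inductive generalization. *Machine Intelligence*, 5, 153–163.

Shannon, C. E. (1949). The synthesis of two-terminal switching circuits. *Bell System Technical Journal*, 28, 59–98.

Srinivasan, A., Baskar, A., Dash, T., and Shah, D. (2022). Composition of relational features with an application to explaining black-box predictors. arXiv:2206.00738.

ten Cate, B., Dalmau, V., Kolaitis, P. G., and Wu, W.-L. (2024). When do homomorphism counts help in query algorithms? *Proceedings of the 27th International Conference on Database Theory*.

Zaitsev, D. V. (2008). On the complexity of construction of complete and complete bipartite graphs. *Diskretnaya Matematika*, 20(2), 82–99. English translation: doi:10.1515/DMA.2008.020.
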